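# A CUBE-ROOT LAW FOR CONJUGATE GRADIENT METHODS WITH POWELL'S RESTART IN UNIFORMLY CURVED VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell's test restarts a conjugate gradient (CG) method when two successive gradients are far from orthogonal. Kou, Zhang, Ai and Liu observed that it speeds up the Fletcher-Reeves (FR), Dai-Yuan (DY), Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) methods. We determine the speed of the restarted methods in a narrow valley $f=\varphi+\frac\kappa2\|h\|^2$ whose floor is smooth, regular and curved in every tangent direction. The methods start on the floor and use a local line search with relative accuracy of order $1/\log\kappa$. For large $\kappa\varepsilon^2$, they reach $\|\nabla f\|\le\varepsilon$ in $O(\kappa^{1/3}\varepsilon^{-4/3}\log\kappa)$ iterations, independently of the dimension and codimension. This holds for FR and DY with any threshold in $(0,1)$, and for PRP and HS with a small threshold. In the worst case, no method with local steps is faster by more than the logarithm. Without restarts, FR and DY with exact line search need $\Omega(\kappa^{1/2})$ iterations. In codimension one, with exact line search, we find the asymptotically exact iteration count of all four methods. There, raising the threshold from 0.2 to 0.8 makes PRP and HS about 1.95 times faster.

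**Key words:** *CG method, Powell's restart strategy, curved valley, penalty function, iteration complexity*

**Mathematics Subject Classification:** *90C30, 90C60, 65K05*

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\varphi(x)+\frac{\kappa}{2}\|h(x)\|^2, \tag{1.1}$$

where $h:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, and $\kappa$ is large. The graph of $f$ is a narrow valley with floor $\{h=0\}$. Rosenbrock's function and the quadratic penalty functions for equality constraints have this form. We write $J=h'$, use Euclidean and operator norms, and make the following assumption.

**Assumption 1.1.** We have $\varphi\in C^2$ and $h\in C^4$. There is $L\ge1$ such that, at every point of $U=\{x:\|h(x)\|\le1/L\}$,

(i) $\varphi$, its first two derivatives and the first four derivatives of $h$ have norm at most $L$;

(ii) $\|J^Tz\|\ge\|z\|/L$ for all $z\in\mathbb R^m$;

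(iii) $\|h''[v,v]\|\ge\|v\|^2/L$ whenever $Jv=0$.

Condition (iii) says that the floor is curved in every tangent direction. Spheres, Stiefel manifolds and helices are examples.

A CG method sees only $f$ and the gradients $g_k=\nabla f(x_k)$. It sets $d_1=-g_1$ and

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$

Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The four classical choices [6, 4, 14, 15, 8] are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{1.3}$$

Powell [17] proposed a restart whenever

$$|r_k|>c,\qquad\text{where } r_k=\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2}, \tag{1.4}$$

and used $c=0.2$ in Beale's three-term method. Kou, Zhang, Ai and Liu [11] set $\beta_k=0$ in the four methods when (1.4) holds. They called the results FR\*, DY\*, PRP\* and HS\*, and studied their global convergence. Their experiments with $c=0.8$ showed large gains, with HS\* ranking first.

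Convergence theorems do not explain these gains, since FR and DY also converge without restarts. The known rate results address other questions. Cohen [2] proved local $n$-step quadratic convergence for periodic restarts. The complexity bounds in [1, 10] rely on other safeguards. On general strongly convex functions, the worst-case bounds in [5] show no advantage over steepest descent. The closest earlier work is by Luenberger [13], who showed that restarting every $m+1$ steps on a penalty function gives a local rate per cycle that does not deteriorate with $\kappa$. That result requires $m$ to be known, and does not cover the travel along the valley.

It is not evident that (1.4) can choose good restart times. It inspects a single inner product. On a quadratic, it can stay silent while a badly started method converges only linearly, as in the examples of [3, 16].

This paper makes three contributions, all under Assumption 1.1 and for a starting point on the floor.

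First, suppose that $\kappa\varepsilon^2$ is large and that the line search of Section 2 has accuracy of order $1/\log\kappa$. We prove that Powell's test alone gives $\|g_k\|\le\varepsilon$ within

$$O(\kappa^{1/3}\varepsilon^{-4/3}\log\kappa) \tag{1.5}$$

iterations (Theorem 3.5). The constant depends only on $L$ and $c$. The result covers FR\* and DY\* for all $c\in(0,1)$, and PRP\* and HS\* for small $c$. The main tool is an energy that is almost constant along straight lines and drops at CG updates. It forces a restart within $O(\log\kappa)$ steps, however large $m$ is.

Second, we prove that unrestarted FR and DY with exact line search need $\Omega(\kappa^{1/2})$ iterations in *every* such valley, from every starting point that is not critical on the floor (Theorem 4.2). Thus Powell's test improves the order of these methods. Moreover, (1.5) is optimal up to the logarithm among all methods that take local steps, whatever derivatives they use (Theorem 4.1).

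Third, for $m=1$ and exact line search, we compute the limit of $\kappa^{-1/3}$ times the number of iterations spent on a given arc of the valley (Theorem 5.1). This covers all four methods and all thresholds in $(0,1)$ outside a discrete set. The value 0.8 used in [11] turns out to be optimal among these thresholds for all four methods.

Section 2 describes the line search. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes.

## 2 The Line Search Conditions in a Curved Valley

We require the strong Wolfe curvature condition and a locality condition:

$$|d_k^Tg_{k+1}|\le-\sigma d_k^Tg_k, \tag{2.1}$$

$$f_k-2(f_k-f_{k+1})\le f(x_k+\alpha d_k)\le f_k\qquad(0\le\alpha\le\alpha_k). \tag{2.2}$$

A step satisfying (2.2) is called *local*. It crosses no ridge higher than $f_k$, and it keeps half of the best decrease met on the way. Every step along which $f$ decreases is local. By *exact line search* we mean the step to the first stationary point on the ray. It satisfies both conditions with $\sigma=0$.

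Throughout, $0<c<1$. Unless stated otherwise, the positive constants $a$ and $C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $L$ and on an upper bound for $1/(1-c)$. The oscillation of a function is its maximum minus its minimum.

**Lemma 2.1.** *There is $M_0\in(0,1/L]$, depending only on $L$, with the following property. Let a segment of length $s$ and unit direction $v$ lie in $U$. Let $\tilde h$ differ from $h$ by a constant, and suppose that $M:=\max\|\tilde h\|\le2M_0$ on the segment. If $V$ is the oscillation of $\|\tilde h\|^2$ there, then*

$$s^4\lesssim V,\qquad s^2\max\|Jv\|^2\lesssim V+s^2M. \tag{2.3}$$

*Proof.* Let $q=\frac12\|\tilde h\|^2$, as a function of arc length. Then

$$q''=\|Jv\|^2+O(M),\qquad q''''=3\|h''[v,v]\|^2+O(\|Jv\|+M).$$

On a subsegment of length $s'$, a second difference gives a point with $|q''|\le4V/s'^2$. Since $J$ is Lipschitz, on that subsegment

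$$\|Jv\|^2\lesssim V/s'^2+M+s'^2. \tag{2.4}$$

Taking $s'=s$ shows that the second claim follows from the first.

For the first claim we may assume $V\le s^4$. Take $s'=\min\{s,\sqrt{2M_0}\}$. Since $V\le M^2$, we have $V\le s'^4$, and (2.4) gives $\|Jv\|^2\lesssim M_0$ on the whole segment. For small $M_0$, conditions (ii) and (iii) then give $q''''\ge L^{-2}$. A fourth difference yields $V\gtrsim s^4$. □

Suppose that $\|h(x_1)\|\le M_0/2$ and $\kappa$ is large. Then $f>f_1$ wherever $\|h\|=M_0$, so any polygon of local steps stays in $\{\|h\|<M_0\}$. In particular, Lemma 2.1 shows that the exact step exists.

Let $P(x)$ be the orthogonal projector onto $\ker J(x)$, and put

$$Q=I-P,\qquad p=\|P\nabla\varphi\|=\|P\nabla f\|,\qquad \lambda=(JJ^T)^{-1}J\nabla\varphi .$$

These are bounded and Lipschitz along segments in $U$, and $\nabla\varphi-J^T\lambda=P\nabla\varphi$. A subscript $k$ denotes the value at $x_k$. Given $\hat\varepsilon\in(0,1]$, define

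$$\delta=(\kappa\hat\varepsilon^2)^{-1/3},\qquad \ell_k=\big(\max\{p_k,\hat\varepsilon\}/\kappa\big)^{1/3}.$$

For $\delta\le1$ we have

$$\kappa\ell_k^2\ge1,\qquad \ell_k\lesssim\delta,\qquad |\ell_{k+1}-\ell_k|\lesssim\delta\|s_k\|. \tag{2.5}$$

The next lemma shows that Powell's test keeps the iterates from climbing the walls of the valley. It does not depend on the formula for $\beta_k$.

**Lemma 2.2.** *Let $\delta$ be small enough and $\sigma\le1/2$. Consider steps along descent directions that satisfy (2.1) and (2.2), with $d_{k+1}=-g_{k+1}$ whenever $|r_k|>c$. If $h(x_1)=0$, then for all $k$*

$$\|s_k\|\lesssim\ell_k,\qquad \|h\|\lesssim\ell_k^2\ \text{ on }[x_k,x_{k+1}]. \tag{2.6}$$

*If only $\|h(x_1)\|\le M_0/2$, then (2.6) holds for $k\ge C\log\kappa$.*

*Proof.* Fix $k$. Put $\tilde h=h+\lambda_k/\kappa$, $s=\|s_k\|$, $z=\|\tilde h(x_k)\|^{1/2}$ and $D=(f_k-f_{k+1})/\kappa$. Up to a constant,

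$$f/\kappa=(\varphi-\lambda_k^Th)/\kappa+\tfrac12\|\tilde h\|^2.$$

By (2.5), the first term has oscillation $B\lesssim\ell_k^3s+\ell_k^2s^2$ on the step. Conditions (2.2) and (2.3) give $s^4\lesssim V\le4D+2B$. Young's inequality then gives

$$B\le D/2+C\ell_k^4,\qquad s^4+V\lesssim D+\ell_k^4.$$

Consequently,

$$\|\tilde h(x_{k+1})\|^2\le z^4-2D+2B\le z^4-D+C\ell_k^4. \tag{2.7}$$

In particular $D\le z^4+C\ell_k^4$. Since $M^2\le z^4+V$, we obtain

$$s\lesssim z+\ell_k,\qquad M\lesssim z^2+\ell_k^2. \tag{2.8}$$

Call the step *contracting* if $|r_k|\le c$ or $d_k=-g_k$. Of any two consecutive steps, at least one is contracting. If $|r_k|\le c$, then $g_{k+1}^Ty_k\ge(1-c)\|g_{k+1}\|^2$, so

$$\|y_k\|\ge(1-c)\|g_{k+1}\|. \tag{2.9}$$

If $d_k=-g_k$, then (2.1) gives $\|y_k\|\ge(1-\sigma)\|g_k\|$. In both cases $\|g_k\|\lesssim\|y_k\|$. We also have

$$\|g_k\|\ge\|Q_kg_k\|\ge\kappa z^2/L,\qquad \|y_k\|\lesssim s\,(1+\kappa M+\kappa\max\|Jv\|).$$

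For a contracting step, (2.3) and (2.8) therefore give $z^4\lesssim D+\ell_k^4+s^2z^2$. By Young's inequality, $z^4\lesssim D+\ell_k^4$.

Let $z_k=\|h(x_k)\|^{1/2}$. As $\|\tilde h-h\|\lesssim\ell_k^2$, inequality (2.7) gives $z_{k+1}\le z_k+C\ell_k$ for every step, and $z_{k+1}\le(1-a)z_k+C\ell_k$ for a contracting step. Moreover, $|\ell_{k+1}-\ell_k|\lesssim\delta(z_k+\ell_k)$. Choosing $C_0$ large and then $\delta$ small, we get

$$z_{k+2}-C_0\ell_{k+2}\le(1-a/2)(z_k-C_0\ell_k).$$

Since $\ell_k\ge\kappa^{-1/2}$, it follows that $z_k\lesssim\ell_k$ for the odd $k$ in the stated ranges. The one-step bounds extend this to even $k$, and (2.8) gives (2.6). □

## 3 On the Four Methods with Powell's Restart

In this section we prove (1.5) for the following algorithm. Apart from the line search, it is the algorithm of [11].

**Algorithm 3.1 (FR\*, DY\*, PRP\* and HS\*).**

Step 0. Choose $x_1$, $\varepsilon$, $c$, $\sigma$ and one formula in (1.3). Put $d_1=-g_1$ and $k=1$.

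Step 1. Stop if $\|g_k\|\le\varepsilon$.

Step 2. Find $\alpha_k$ satisfying (2.1) and (2.2), and move to $x_{k+1}$.

Step 3. If (1.4) holds, put $d_{k+1}=-g_{k+1}$. Otherwise use (1.2). Increase $k$ and return to Step 1.

A *cycle* consists of the steps from the start or a restart up to the next restart or termination. We use the classical scaling from the analysis of the FR method [18]:

$$w_k=\|g_k\|^{-2},\qquad u_k=w_kd_k,\qquad S_k=\|u_k\|^2,\qquad s_k=t_ku_k.$$

Within a cycle,

$$u_{k+1}=\gamma_ku_k-w_{k+1}g_{k+1}. \tag{3.1}$$

Here $\gamma_k$ equals $1$, $1/u_k^Ty_k$, $1-r_k$ and $(1-r_k)/u_k^Ty_k$ for FR, DY, PRP and HS, respectively. Put $\chi=1$ for FR and DY, and $\chi=0$ for PRP and HS. For small $\sigma$, induction with (2.1) gives

$$g_k^Tu_k=-1+O(\sigma),\qquad g_{k+1}^Tu_k=O(\sigma),\qquad \gamma_k=1-(1-\chi)r_k+O(\sigma). \tag{3.2}$$

In particular, every direction is a descent direction, and

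$$S_{k+1}=\gamma_k^2S_k+(1+O(\sigma))w_{k+1}. \tag{3.3}$$

We now fix a cycle on which (2.6) holds, and number its points $x_0,x_1,\dots$. Take $\hat\varepsilon=\varepsilon/C_1$, where $C_1\ge2$ is fixed in the proof of Lemma 3.4. Put $\bar p=\max\{p_0,\hat\varepsilon\}$ and $\ell=\ell_0$. Replace

$$f\ \text{ by }\ f/\bar p,\qquad \varphi\ \text{ by }\ (\varphi-\lambda_0^Th)/\bar p,\qquad h\ \text{ by }\ h+\lambda_0/\kappa.$$

The iterates do not change. Up to an additive constant, we now have

$$f=\varphi+\frac{\|h\|^2}{2\ell^3},\qquad \nabla\varphi(x_0)=-e,\qquad J_0e=0,\qquad \|\nabla^2\varphi\|\lesssim\frac{\delta}{\ell}. \tag{3.4}$$

Here $\|e\|\le1$, with equality unless $\bar p=\hat\varepsilon$. This normalization is in force until the end of the proof of Lemma 3.4. Define

$$\mu_k=\|Q_ku_k\|+\ell\|u_k\|,\qquad \theta_k=\frac{\ell\|u_k\|}{\mu_k},\qquad F_k=P_ku_k-S_ke.$$

Thus $\theta_k\asymp1$ means that $u_k$ is within an angle $O(\ell)$ of the tangent space. We have $F_0=0$, and (3.1) and (3.3) give

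$$\|F_{k+1}-F_k\|\lesssim|\gamma_k-1|(S_k+\|F_k\|)+\|s_k\|\|u_k\|+\big(\sigma+\|P_{k+1}g_{k+1}+e\|\big)w_{k+1}. \tag{3.5}$$

Call the index $k$ *regular* if $\sum_{j<k}\|s_j\|\le R\ell$ and $\|u_k\|\le2$. The constant $R\ge1$ is also fixed in the proof of Lemma 3.4. We assume that $R\delta$ is small, and then no implied constant depends on $R$ or $C_1$. If $k$ is regular, (2.5) and (2.6) give $\|s_k\|\lesssim\ell$ and, on $[x_k,x_{k+1}]$,

$$\|h\|\lesssim\ell^2,\quad \|\nabla f\|\lesssim\ell^{-1},\quad P\nabla f=-e+O(R\delta),\quad \nabla^2f=\ell^{-3}\big(J^TJ+O(\ell^2)\big). \tag{3.6}$$

**Lemma 3.2.** *Suppose that the indices $0,\dots,k$ of the cycle are regular, and put $\Omega_j=\ell^3|g_j^Tg_{j+1}|/t_j$. Then*

(a) *$t_k\asymp\ell^3/\mu_k^2$ and $f_k-f_{k+1}\gtrsim\ell\theta_k^2$;*

(b) *if $|r_k|\le c$, then $w_{k+1}\gtrsim\mu_k^2$;*

(c) *$|r_k|\lesssim\Omega_kw_{k+1}/\mu_k^2$, where $\Omega_0\lesssim\sigma$ and, for $k\ge1$,*

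$$\Omega_k\le\chi\,\Omega_{k-1}+C(\theta_k+\theta_{k-1}+\sigma).$$

*Proof.* (a) Let $\psi(t)=f(x_k+tu_k)$. By (3.2), $\psi'$ rises from $-1+O(\sigma)$ to $O(\sigma)$ on $[0,t_k]$. On this interval $Ju_k=J_ku_k+O(\ell\|u_k\|)$, and $\|J_ku_k\|\asymp\|Q_ku_k\|$. Hence (3.6) gives $|\psi''|\lesssim\mu_k^2/\ell^3$. It follows that $t_k\gtrsim\ell^3/\mu_k^2$ and, by (2.2), that

$$f_k-f_{k+1}\gtrsim\ell^3/\mu_k^2\gtrsim\ell\theta_k^2.$$

If $\theta_k$ is below a small constant, then $\psi''\gtrsim\mu_k^2/\ell^3$, which bounds $t_k$ from above. Otherwise $t_k\lesssim\ell/\|u_k\|\lesssim\ell/\|u_k\|^2\lesssim\ell^3/\mu_k^2$.

(b) Let $H_k$ be the mean of $\nabla^2f$ over the step, so that $y_k=t_kH_ku_k$. By (3.6) and (a), $\|y_k\|\lesssim t_k\mu_k/\ell^3\lesssim1/\mu_k$. Now use (2.9).

(c) The first bound follows from (a). The second follows from $|g_0^Tg_1|\le\sigma\|g_0\|^2$ and $\mu_0\lesssim1/\|g_0\|$.

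Let $k\ge1$. Multiply $w_kg_k=\gamma_{k-1}u_{k-1}-u_k$ first by $g_{k+1}$ and then by $y_{k-1}$. Using (3.2), we obtain

$$\gamma_{k-1}t_k\,u_{k-1}^TH_ku_k=w_k\,g_k^Tg_{k+1}+O(\sigma),$$

$$\gamma_{k-1}t_{k-1}\,u_{k-1}^TH_{k-1}u_k=\chi\,w_k\,g_{k-1}^Tg_k+O(\sigma).$$

Therefore

$$\Omega_k\le\chi\,\Omega_{k-1}+\frac{C}{w_k}\Big(\ell^3|u_{k-1}^T(H_k-H_{k-1})u_k|+\sigma\mu_k^2+\sigma\mu_{k-1}^2\Big). \tag{3.7}$$

On both steps $J=J_k+O(\ell)$. So (3.6) bounds the first term in the parentheses by $C\mu_k\mu_{k-1}(\theta_k+\theta_{k-1})$. Part (b) gives $\mu_{k-1}^2\lesssim w_k$. By (3.1), $\mu_k\lesssim\mu_{k-1}+\sqrt{w_k}$, so $\mu_k^2\lesssim w_k$ as well. Substituting these bounds into (3.7) proves the claim. □

Part (c) will rule out harmful early restarts. To show that a restart does occur, we introduce the energy

$$\mathcal E(x,u)=\|Q(x)u\|^2-2h(x)^T\big(J(x)J(x)^T\big)^{-1}h''(x)[u,u],\qquad \mathcal E_k=\mathcal E(x_k,u_k).$$

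**Lemma 3.3.** *Let (3.1) hold with $\|u_k\|\le2$, $|\gamma_k-1|\le0.01$ and*

$$(Q_{k+1}g_{k+1})^Tu_k\ge3/4. \tag{3.8}$$

*If $\|Ju_k\|^2+\|h\|\le\mu^2$ on $[x_k,x_{k+1}]$, then*

$$\mathcal E_{k+1}\le\gamma_k^2\mathcal E_k+C\|s_k\|\mu^2-\Big(0.4-C\|h(x_{k+1})\|(1+\|g_{k+1}\|)\Big)w_{k+1}.$$

*Proof.* We have $\|Qu\|^2=(Ju)^T(JJ^T)^{-1}Ju$. When $\mathcal E(x+tu,u)$ is differentiated in $t$, the term $2(Ju)^T(JJ^T)^{-1}h''[u,u]$ occurs twice with opposite signs. The remaining terms are $O(\|u\|\|Ju\|^2+\|u\|^3\|h\|)$. Hence

$$\mathcal E(x_{k+1},u_k)=\mathcal E_k+O(\|s_k\|\mu^2).$$

Next, (3.1) and (3.8) give

$$\|Q_{k+1}u_{k+1}\|^2\le\gamma_k^2\|Q_{k+1}u_k\|^2-(1.5\gamma_k-1)w_{k+1}.$$

Finally, $\|u_{k+1}-\gamma_ku_k\|=\sqrt{w_{k+1}}=\|g_{k+1}\|w_{k+1}$. So replacing $\gamma_ku_k$ by $u_{k+1}$ changes the second term of $\mathcal E$ by at most $C\|h(x_{k+1})\|(1+\|g_{k+1}\|)w_{k+1}$. □

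**Lemma 3.4.** *Suppose that $\delta$, $(1-\chi)c$ and $c^{-1}\sigma\log\kappa$ are small enough. Then the cycle has $N\lesssim\log\kappa$ steps. If it ends with a restart, then*

$$\text{(I)}\quad f_0-f_N\gtrsim c^4\ell\qquad\text{or}\qquad\text{(II)}\quad\|g_N\|^2\le(1+a)^{-N}\|g_0\|^2.$$

*Proof.* Put $\iota=\sigma\log\kappa+R\delta+(1-\chi)\sqrt c$. This number is small, and $|\gamma_j-1|\lesssim\iota$. Call an index $k$ *early* if $S_j\le0.9$ for all $j\le k$, and *late* otherwise. We prove by induction that every index $k$ at which the cycle takes a step satisfies

$(H_k)$: $k$ is regular and $\|F_k\|\le S_k/100$; if $k$ is late, then $\|e\|=1$ and $S_k\ge0.8$.

For $k=0$, recall that $F_0=0$. If $0$ is late, then $\|g_0\|<2$. Since the algorithm has not stopped, $\bar p\ne\hat\varepsilon$. Thus $\|e\|=1$ and $S_0\le1$. Now assume $(H_0),\dots,(H_k)$, and let $j\le k$.

*Early indices.* Here $\|Q_ju_j\|^2\ge S_j-(1.01S_j)^2\ge0.08S_j$. So $\mu_j^2\asymp S_j$ and $\theta_j\lesssim\ell$. If $|r_j|\le c$, Lemma 3.2(b) and (3.3) give

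$$S_j\lesssim w_{j+1}\lesssim S_{j+1}-S_j,\qquad S_{j+1}\ge(1+a)S_j,\qquad w_{j+1}\gtrsim S_{j+1}. \tag{3.9}$$

Since $S_0=w_0\gtrsim\ell^2$, there are $O(\log(1/\ell))$ early indices, and each has $\mu_j\gtrsim\ell$.

*Late indices.* By (3.2), (3.6) and $(H_j)$,

$$(Q_{j+1}g_{j+1})^Tu_j=e^TP_ju_j+O(\iota)\ge0.99S_j-C\iota\ge3/4.$$

As $\|Q_{j+1}u_j\|\lesssim\mu_j$, this implies

$$w_{j+1}\lesssim\mu_j^2, \tag{3.10}$$

whether or not a restart follows.

Choose a constant $C_2$ such that $\hat{\mathcal E}_j:=\mathcal E_j+C_2\ell^2\asymp\mu_j^2$ at late indices. For late $j<k$, Lemmas 3.3 and 3.2(b) give

$$\hat{\mathcal E}_{j+1}\le\hat{\mathcal E}_j+C\iota\mu_j^2-w_{j+1}/3\le(1-a)\hat{\mathcal E}_j.$$

Let $i$ be the first late index. Since $\mu_i\lesssim1$ and $\mu_k\gtrsim\ell$,

$$(1-a)^{j-k}\ell^2\lesssim\mu_j^2\lesssim(1-a)^{j-i}\qquad(i\le j\le k).$$

Combining the two kinds of indices, we find

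$$k\lesssim\log\kappa,\qquad \sum_{j\le k}\sqrt{\theta_j}\lesssim1,\qquad \sum_{j\le k,\ j\text{ late}}w_{j+1}\lesssim1. \tag{3.11}$$

*The induction step.* Suppose that the cycle takes a step at $k+1$. By Lemma 3.2(a), $\|s_j\|\asymp\ell^2\theta_j/\mu_j\lesssim\ell\theta_j$. So (3.11) gives $\sum_{j\le k}\|s_j\|\le R\ell$ for a suitable constant $R$, which we now fix.

For early $j$ we have $\|s_j\|\|u_j\|\lesssim\ell S_j$. Then (3.5) and (3.9) give $\|F_{j+1}-F_j\|\lesssim\iota(S_{j+1}-S_j)$, and hence

$$\|F_{j+1}\|\lesssim\iota S_{j+1}\qquad(j\text{ early}). \tag{3.12}$$

This proves $(H_{k+1})$ if $k+1$ is early.

If $k+1$ is the first late index, (3.9) gives $\|g_{k+1}\|\le C_1$ for a constant $C_1\ge2$, which we now fix. The algorithm has not stopped, so $\bar p\ne\hat\varepsilon$ and $\|e\|=1$. By (3.12), $0.99S_{k+1}\le\|P_{k+1}u_{k+1}\|\le\sqrt{S_{k+1}}$. Thus $\|u_{k+1}\|\le2$, and $(H_{k+1})$ holds.

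It remains to treat late $k$. If $\chi=0$, then (3.10) and Lemma 3.2(c) show that, for late $j\le k$ and with $\theta_{-1}=0$,

$$|r_j|\lesssim\min\{c,\ \theta_j+\theta_{j-1}+\sigma\}\lesssim\sigma+\sqrt c\,\big(\sqrt{\theta_j}+\sqrt{\theta_{j-1}}\big).$$

For either value of $\chi$, (3.2) and (3.11) now give $\sum_{j=i}^k|\gamma_j-1|\lesssim\iota$. Hence $S_{k+1}\ge0.9\prod_{j=i}^k\gamma_j^2\ge0.8$. Summing (3.5) and using (3.11) and (3.12) gives $\|F_{k+1}\|\le C\iota\le S_{k+1}/100$. As before, $\|u_{k+1}\|\le2$. This completes the induction, and (3.11) gives $N\lesssim\log\kappa$.

*The restart.* Let $k=N-1$ and suppose that $|r_k|>c$. If $k$ is early and $w_{k+1}>2S_k$, then (3.9) gives (II). In every other case $w_{k+1}\lesssim\mu_k^2$. Put $\theta^*=\max_{j\le k}\theta_j$. Lemma 3.2(c) and (3.11) give

$$c<|r_k|\lesssim\sum_{j\le k}(\theta_j+\sigma)\lesssim\sqrt{\theta^*}+\sigma\log\kappa.$$

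Thus $\theta^*\gtrsim c^2$, and Lemma 3.2(a) gives (I). □

**Theorem 3.5.** *Let Assumption 1.1 hold. Consider FR\* or DY\* with $0<c<1$, or PRP\* or HS\* with $0<c\le\bar c$, where $\bar c>0$ depends only on $L$. There is $C^*$, depending only on $L$ and $c$, with the following property. If*

$$0<\varepsilon\le1,\qquad \kappa\varepsilon^2\ge C^*,\qquad \sigma\le\frac1{C^*\log\kappa},\qquad h(x_1)=0,$$

*then Algorithm 3.1 stops within $C^*\kappa^{1/3}\varepsilon^{-4/3}\log\kappa$ iterations.*

*Instead of $h(x_1)=0$, it suffices that $x_1$ results from at least $C^*\log\kappa$ steepest descent steps satisfying (2.1) and (2.2), begun at a point with $\|h\|\le1/C^*$.*

*Proof.* For either kind of start, Lemma 2.2 gives (2.6) at all iterates. In particular, $f_1\lesssim1$. Also $f_k\ge-L$ and $\|g_k\|\lesssim\kappa$ for all $k$. For $c\le1/2$ the smallness conditions of Lemma 3.4 depend only on $L$, which determines $\bar c$.

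In the original scale, a cycle of type (I) lowers $f$ by at least a constant times $c^4(\varepsilon^4/\kappa)^{1/3}$. So there are $O(c^{-4}\kappa^{1/3}\varepsilon^{-4/3})$ such cycles, each with $O(\log\kappa)$ steps. Until termination, $\|g_k\|>\varepsilon\ge\kappa^{-1/2}$. A run of consecutive cycles of type (II) therefore has $O(\log\kappa)$ steps in total. The same bound holds for the final cycle. □

**Corollary 3.6.** *In Theorem 3.5, take $\kappa=C^*\varepsilon^{-2}$. After $O(\varepsilon^{-2}\log(2/\varepsilon))$ iterations, the algorithm returns a point at which $\|\nabla\varphi+J^T(\kappa h)\|\le\varepsilon$ and $\|h\|=O(\varepsilon^2)$.*

*Proof.* The first inequality is the stopping test. With Assumption 1.1, it gives $\kappa\|h\|\le L(L+1)$. □

For quadratic penalty methods with first-order inner solvers and regular nonlinear constraints, the bounds in [7, 12] are $\tilde O(\varepsilon^{-3})$. Those bounds count evaluations rather than line searches, and do not need condition (iii). Some methods that work with the constraints explicitly attain $O(\varepsilon^{-2})$; see the discussion in [19]. Algorithm 3.1 has no separate access to $\varphi$, $h$ or $m$.

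## 4 On Unrestarted and General Descent Methods

We first show that Theorem 3.5 is nearly sharp. The underlying idea, that curvature limits the length of the pieces of a descent path, was used by Jarre [9] for Nesterov's Chebyshev-Rosenbrock function.

**Theorem 4.1.** *Let Assumption 1.1 hold, with $\|\nabla\varphi\|\le G$ on $U$ for some $G>0$. Let $h(x_1)=0$ and let $\kappa$ be large. Then any $N$ successive local steps, in any directions, have total length $O(N(G/\kappa)^{1/3})$.*

*Moreover, for each $\varepsilon\in(0,1]$ there is a problem with $n=3$ and $L=9$ on which, for large $\kappa$, every method with local steps needs $\Omega(\kappa^{1/3}\varepsilon^{-4/3})$ iterations to reach $\|g_k\|\le\varepsilon$.*

*Proof.* By (2.2) and Lemma 2.1, $\kappa\|s_k\|^4\lesssim f_k-f_{k+1}+G\|s_k\|$. Hence either $\|s_k\|\le C(G/\kappa)^{1/3}$ or $G\|s_k\|\le\frac12(f_k-f_{k+1})$. On the other hand,

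$$f_1-f_{N+1}\le\varphi(x_1)-\varphi(x_{N+1})\le G\sum_{k\le N}\|s_k\|.$$

So the steps of the second kind make up at most half of the total length. This proves the first claim.

For the second, use coordinates $(\xi,\eta,\zeta)$ and take

$$h=(\xi-\cos\zeta,\ \eta-\sin\zeta),\qquad \varphi=-\sin(3\varepsilon\zeta),\qquad x_1=(1,0,0).$$

Here $JJ^T\succeq I$, and $\|h''[v,v]\|=1/2$ for unit tangent vectors $v$. Assumption 1.1 holds with $L=9$, and we may take $G=3\varepsilon$. While $|\zeta|\le1/(3\varepsilon)$, we have $\|\nabla f\|\ge p\ge3\varepsilon\cos(1)/\sqrt2>\varepsilon$. The path must therefore have length at least $1/(3\varepsilon)$. □

Powell [17] explained how the FR method can be trapped in a sequence of short steps. The next theorem shows that, in a curved valley, a slowdown is unavoidable.

**Theorem 4.2.** *Let Assumption 1.1 hold, with $h(x_1)=0$ and $p(x_1)>0$. Apply FR or DY with exact line search and no restarts. There is $a>0$ such that, for all large $\kappa$,*

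$$\|g_k\|\ge p(x_1)/2\qquad\text{for all }k\le a\kappa^{1/2}.$$

*Proof.* In this proof, constants depend on $L$ and $p(x_1)$. The two methods coincide, with $\gamma_k=1$, $\sigma=0$ and $S_{k+1}=S_k+w_{k+1}$. Normalize as in (3.4) at the point $x_1$, with $\bar p=p(x_1)$. Then $\|e\|=1$ and $S_1\gtrsim1$.

Put $\eta=\kappa^{-1/4}$. Since $f\le f_1$ on the whole polygon, we have $\|h\|\lesssim\eta^2$ there. Lemma 2.1 then gives $\|s_k\|\lesssim\eta$.

Fix a small $\rho>0$, and let $K$ be the first index with $\sum_{k\le K}\|s_k\|>\rho$. On the polygon up to $x_K$, for large $\kappa$,

$$P\nabla f=-e+O(\rho),\qquad \kappa\|h\|^2\lesssim\rho.$$

In particular $\|g_k\|\ge1/2$ for $k\le K$. We may thus assume that $K$ is finite, and must show that $K\ge a\eta^{-2}$. By (3.5), $\|F_k\|\lesssim\rho(\sqrt{S_k}+S_k)\lesssim\rho S_k$ for $k\le K$. As in Lemma 3.4, it follows that $\|u_k\|\le2$.

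Let $A$ be a large constant. If $\|Q_ku_k\|\ge A\eta$, then $u_k^T\nabla^2f\,u_k\gtrsim\kappa\eta^2$ along step $k$, and so $\|s_k\|\lesssim\eta^2$. If this happens for all $k\le K$, we are done. Otherwise let $i\le K$ be the first index with $\|Q_iu_i\|<A\eta$. Then $S_i>0.9$, since otherwise $\|Q_iu_i\|^2\ge0.08S_i\gtrsim1$.

For $i\le k<K$ we have

$$(Q_{k+1}g_{k+1})^Tu_k=S_k+O(\rho)\ge3/4,\qquad \|h(x_{k+1})\|(1+\|g_{k+1}\|)\lesssim\rho.$$

Choose $C_3$ such that $\hat{\mathcal E}_k:=\mathcal E_k+C_3\eta^2\asymp\|Q_ku_k\|^2+\eta^2$. Lemma 3.3 gives

$$\hat{\mathcal E}_{k+1}+w_{k+1}/3\le(1+C\|s_k\|)\hat{\mathcal E}_k.$$

Since $\hat{\mathcal E}_i\lesssim\eta^2$ and the steps have total length at most $\rho$,

$$\|Q_ku_k\|\lesssim\eta\quad(i\le k\le K),\qquad \sum_{i<k\le K}w_k\lesssim\eta^2. \tag{4.1}$$

In particular $u_k/\|u_k\|=e+O(\rho)$. Hence (3.1) gives

$$J_{k+1}u_{k+1}-J_ku_k=\|s_k\|\|u_k\|\big(h''(x_1)[e,e]+O(\rho)\big)+O(\sqrt{w_{k+1}}).$$

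Sum over $i\le k<K$ and take the inner product with $h''(x_1)[e,e]$. Condition (iii), (4.1) and the Cauchy-Schwarz inequality give $\sum_{i\le k<K}\|s_k\|\lesssim\eta\sqrt K$. Adding the steps before $i$ and step $K$, we get $\rho\lesssim K\eta^2+\eta\sqrt K$. Thus $K\eta^2$ is bounded below by a positive constant. □

## 5 On the Choice of the Threshold

Let $m=1$ and use exact line search. Then DY\* coincides with FR\*, and HS\* with PRP\*. Define $c_j$ and $\xi_j$ by

$$c_1=0,\quad 1-c_{j+1}=(1-c_j)c_{j+1}^3,\qquad \xi_1=2^{1/3},\quad \xi_{j+1}=c_{j+1}\xi_j. \tag{5.1}$$

The $c_j$ increase to 1, with $c_2\approx0.6823$, $c_3\approx0.8229$ and $c_4\approx0.8795$. Wherever $p>0$, put $e=-P\nabla\varphi/p$ and $b=h''[e,e]$.

**Theorem 5.1.** *Let Assumption 1.1 hold with $m=1$, and let $h(x_1)=0$. Let $\Gamma$ be a compact arc of the solution of $\dot x=e(x)$ starting at $x_1$, with $p>0$ on $\Gamma$. Use exact line search and a threshold $c\in(c_{j-1},c_j)$, where $j\ge2$. Let $N(\kappa)$ be the number of iterations needed to bring $f$ down to its value at the end of $\Gamma$. Then*

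$$\lim_{\kappa\to\infty}\frac{N(\kappa)}{\kappa^{1/3}}=\frac1v\int_\Gamma\Big(\frac{b^2}{p}\Big)^{1/3}ds.$$

*For FR\* and DY\*, $v=(\xi_1+\dots+\xi_j)/(j+1)$. For PRP\* and HS\*, $v=(\xi_1+\xi_2)/3$ if $c<c_2$, and $v=(\xi_1+\xi_2+\xi^*)/4$ if $c>c_2$. Here $\xi^*\approx3.3891$ is defined by (5.3) below.*

*Proof.* Constants may depend on the problem, on $\Gamma$ and on $c$. All estimates are uniform in a small neighborhood of $\Gamma$.

Consider a cycle starting at a point $x_0$ of this neighborhood. Normalize as in (3.4) with $\bar p=p_0$, and also divide $h$ by $b_0$. Then $f=\varphi+h^2/(2\ell^3)$, where now $\ell=(p_0/(\kappa b_0^2))^{1/3}$ and $h''(x_0)[e,e]=1$. Assume that $\zeta:=\|Q_0g_0\|$ satisfies

$$1\lesssim\zeta\lesssim1/\ell. \tag{5.2}$$

*The steepest descent step.* Within distance $\ell$ of $x_0$, the second derivative of $f$ in the unit direction $-g_0/\|g_0\|$ is at least $a\ell^{-3}$. So $\|s_0\|\lesssim\ell^3\zeta$. Put $\omega=\ell^3\zeta^2\lesssim\ell$.

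Split $g_0$ and $g_1$ into tangential and normal parts at $x_1$. Both tangential parts are $-e+O(\omega)$. Let $\zeta_0$ and $\zeta_1$ be the signed normal parts, so that $|\zeta_0|\asymp\zeta$. From $g_0^Tg_1=0$ we get $\zeta_0\zeta_1=-1+O(\omega)$. Hence

$$w_0=\frac{1+O(\omega)}{1+\zeta_0^2},\qquad w_1=\frac{\zeta_0^2(1+O(\omega))}{1+\zeta_0^2}.$$

Since $r_0=0$, all four methods take $u_1=-w_0g_0-w_1g_1$. Its tangential part is $e+O(\ell)$, and its normal part is $O(\omega/\zeta)=O(\ell^2)$. Also $\|g_1\|=O(1)$, so $h(x_1)=O(\ell^3)$.

*The later steps.* Say that an iterate $x_k=x_0+O(\ell)$ has *state* $(\tau,W,Y)$, with $\tau>0$, if

$$u_k=\tau e+o(1),\qquad h(x_k)=\ell^2(W+o(1)),\qquad J_ku_k=\tau\ell(Y+o(1)).$$

We have just shown that $x_1$ has state $(1,0,0)$.

Put $q(\xi)=W+Y\xi+\xi^2/2$. Uniformly for bounded $\xi$,

$$\frac1\ell\frac{d}{d\xi}f(x_k+\ell\xi u_k/\tau)\longrightarrow q(\xi)q'(\xi)-1.$$

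In each case below, this cubic is negative at $0$ and has exactly one positive zero $\xi$, where it changes sign. So $s_k=\ell(\xi e+o(1))$, and the new height is $W^+=q(\xi)\ne0$.

We have $\ell g_k=W\nabla h(x_0)+o(1)$, and likewise at $k+1$. Therefore $r_k\to W/W^+$. If there is no restart, (3.1) gives $\tau^+=\tau$ for FR and $\tau^+=(1-W/W^+)\tau$ for PRP. The identity $g_{k+1}^Tu_{k+1}=-1$ then gives $Y^+=(1-1/\tau^+)/W^+$.

For FR\*, the successive states are $(1,W_i,0)$, where

$$W_0=0,\qquad \xi_iW_i=1,\qquad W_i=W_{i-1}+\xi_i^2/2.$$

The ratios $W_{i-1}/W_i=1-\xi_i^3/2$ are the numbers $c_i$ of (5.1). So the cycle consists of the steepest descent step and exactly $j$ further steps.

For PRP\*, the first three steps have the same limits, because $c_1=0$. If $c<c_2$, the cycle ends there. If $c>c_2$, the next state has $\tau=1-c_2=c_2^3$, $W=1/\xi_2$ and $Y=-\xi_1/c_2$. In the variable $y=\xi+Y$, the equation $qq'=1$ reads

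$$y^3-\Big(\frac{\xi_1^2}{c_2^2}-\frac2{\xi_2}\Big)y-2=0,\qquad\text{and we set }\ \xi^*=y+\frac{\xi_1}{c_2}. \tag{5.3}$$

The coefficient in parentheses is about $1.0831$. As it is less than 3, there is only one real root, $y\approx1.5426$. Then $W^+=1/y$ and $W/W^+=y/\xi_2\approx1.79>1$. So the cycle ends after this fourth step.

*Summing the cycles.* Each cycle ends at a fixed positive scaled height. Hence (5.2) holds at the next restart, with constants that do not grow. The state $(1,0,0)$ does not depend on that height, so errors do not accumulate in the states. At the very first point, $\zeta$ is independent of $\kappa$. Either (5.2) holds there, or $\zeta=0$ and that point already has state $(1,0,0)$.

Let $\Xi$ be the sum of the scaled step lengths in a cycle. Every cycle moves its starting point $x$ by

$$\kappa^{-1/3}\Big(\Xi\,(p/b^2)^{1/3}e(x)+o(1)\Big).$$

The restart points thus form a consistent Euler scheme, with stepsize $\kappa^{-1/3}$, for a Lipschitz vector field. They converge uniformly to its trajectory, which traverses $\Gamma$ in time $\Xi^{-1}\int_\Gamma(b^2/p)^{1/3}ds$ and continues slightly beyond it. Along this trajectory $\varphi$ strictly decreases, and $f-\varphi=O(\kappa^{-1/3})$ at the iterates in the original scale. Multiplying the number of cycles by the number of steps per cycle gives the result. □

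The first values of the speed $v$ are as follows.

| Threshold | FR\*, DY\* | PRP\*, HS\* |
|---|---|---|
| $0<c<c_2$, including 0.2 | 0.70653 | 0.70653 |
| $c_2<c<c_3$, including 0.8 | 0.70677 | 1.37718 |
| $c_3<c<c_4$ | 0.68986 | 1.37718 |

The $\xi_j$ decrease and $\xi_4\approx0.622$, so the speed of FR\* keeps falling for larger $c$. Thus $(c_2,c_3)$ is an optimal interval for all four methods. In this interval, PRP\* and HS\* are about 1.95 times as fast as the other two methods, and as any of the four with $c=0.2$. This is consistent with the first place of HS\* in [11], although those experiments used a much looser line search.

The proof uses Assumption 1.1 only near $\Gamma$. It therefore applies to Rosenbrock's function $(1-x)^2+\frac\kappa2(y-x^2)^2$. From the starting point $(-1,1)$, reaching the level $(1-t)^2$ with $-1<t<1$ takes

$$\frac{3+o(1)}{v}\left(1-\Big(\frac{1-t}{2}\Big)^{2/3}\right)\kappa^{1/3}$$

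iterations.

## 6 Conclusion

In a uniformly curved valley, Powell's test does three things under the hypotheses of Theorem 3.5. It keeps the iterates near the floor. It ends every cycle within $O(\log\kappa)$ steps. It ends a cycle only after a long step along the valley or a geometric reduction of the gradient. Together, these give an iteration bound that no method with local steps can improve by more than a logarithm in the worst case. Unrestarted FR and DY with exact line search are slower by a power of $\kappa$.

The results have limits. They count iterations rather than function evaluations. They do not cover floors with flat directions, tolerances below the order $\kappa^{-1/2}$, or a line search accuracy $\sigma>0$ that is independent of $\kappa$. For $m>1$, we do not know whether the bound of Theorem 3.5 holds for PRP\* and HS\* with a large threshold such as 0.8.
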